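\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Max}{\mathsf{Max}}
\newcommand{\Min}{\mathsf{Min}}
\newcommand{\rwd}{\mathsf{rwd}}
\newcommand{\MeanInf}{\mathsf{MeanInf}}
\newcommand{\MeanSup}{\mathsf{MeanSup}}
\newcommand{\Bounded}{\mathsf{Bounded}}
\newcommand{\side}{\mathsf{side}}
\newcommand{\cnt}{\mathsf{cnt}}
\newcommand{\tuple}[1]{\langle #1\rangle}

\begin{document}

\title{\bf The Memory Cost of Adversary States in Perfect-Information Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For prefix-independent objectives that are closed under shuffling, strategies in stochastic games can be assembled from strategies in Markov decision processes. Chatterjee and Doyen state that, against an adversary with $m$ states and $a$ actions, this multiplies the memory by at most $a^m$. They conclude that $a^m$ memory states suffice for generalized mean-payoff objectives whenever finite memory suffices. We show that both statements are false.

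First, we construct non-stochastic generalized mean-payoff games that are won with finite memory, but require $2^{a-1}$ memory states for $m=2$, and $a^{\Omega(m^2a)}$ for $m\ge3$. Second, for the objective of keeping the total reward vector bounded, we construct stochastic games with two actions in which $M$ memory states suffice against each pure memoryless strategy of the adversary, while the memory needed for almost-sure winning lies between
\[
2^{\binom{m}{\lfloor m/2\rfloor}-1}\cdot M^{2^m}\qquad\text{and}\qquad 2^{2^m-1}\cdot M^{2^m}.
\]
Thus the cost is doubly exponential in the number of adversary states, even for $M=1$. Both lower bounds hold for randomized strategies with private, randomly updated memory. The games have $O(m^2a^m)$ states in total.
\end{abstract}

\section{Introduction}

A strategy in a graph game describes a controller for a reactive system, and the number of its memory states measures the size of the controller. One way to bound this number is to solve the game without the adversary, and then to charge an extra cost for each state that the adversary owns. We study how large this cost can be.

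\smallskip\noindent{\em Stochastic games and shuffle-closed objectives.}
In a perfect-information stochastic game, each state belongs to player~$\Max$ or to player~$\Min$. Its owner picks an action, which determines the distribution of the next state. A generalized mean-payoff objective asks $\Max$ to make the long-run average of a reward vector nonnegative in every dimension. With averages defined by $\liminf$, this objective ignores finite prefixes, and interleaving two winning plays gives a winning play. Objectives with these two properties are called prefix-independent and shuffle-closed.

\smallskip\noindent{\em Lifting strategies.}
Suppose that $\Min$ has $m$ states and $a$ actions. Each of his $a^m$ pure memoryless strategies turns the game into a Markov decision process (MDP), which we call a \emph{derived MDP}. For the objectives above, $\Max$ can play the game by switching between his strategies for the derived MDPs~\cite{GK,CD}. The question is how much memory this lifting must add.

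\smallskip\noindent{\em Previous results.}
\begin{enumerate}
\item {\em Upper bounds.} Chatterjee and Doyen~\cite[Theorem~2]{CD} state that $a^m\cdot M$ memory states suffice for play that is optimal among finite-memory strategies, where $M$ bounds the memory needed in MDPs. They prove that $M=1$ for generalized mean-payoff objectives, using randomization, and deduce the bound $a^m$~\cite[Section~4.3]{CD}. Gimbert and Kelmendi~\cite{GK} prove a lifting theorem with a doubly exponential bound. Dantam and Mayr~\cite[Section~3]{DM} put the cost of that construction at the order of $m\lceil\log_2a\rceil+a^mp$ bits, where $p$ bits suffice in each derived MDP. For $p=0$ this agrees with~\cite{CD}.

\item {\em Lower bounds.} With $m$ binary choices for $\Min$, the lower bound $2^m$ is known for pure strategies~\cite{CRR}, for randomized strategies~\cite[Lemma~4]{CD}, and for randomized strategies with private memory~\cite[Theorem~2]{DM}. In~\cite{CD,DM} it is presented as matching the upper bound. Dantam and Mayr describe it as a partial answer to the question of lower bounds left open in~\cite[Section~6.1]{GK}.
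\end{enumerate}

\smallskip\noindent{\em Our contributions.}
\begin{enumerate}
\item {\em Generalized mean-payoff objectives.} We give games with deterministic transitions and rewards in $\{-1,0,1\}$ that are won with finite memory, and in which almost-sure winning requires
\[
\prod_{l=1}^{\lfloor m/2\rfloor}\bigl(1+a^{m-2l}\bigr)^{a-1}
\]
memory states (Theorem~\ref{thm:mp}). This refutes~\cite[Theorem~2]{CD} on the objective for which it was intended. Two adversary states already force $2^{a-1}$ memory states, where the stated bound is $a^2$. With two actions, $\Omega(m^2)$ bits are needed, where the stated bound is $m$ bits. For $m=2$ and deterministic memory updates, an exponential lower bound survives an inverse-polynomial relaxation of the threshold (Theorem~\ref{thm:slack}).

\item {\em Shuffle-closed objectives.} For the objective of keeping the total reward bounded, we give stochastic games with two actions where $M=2^p$ memory states suffice in every derived MDP, and almost-sure winning requires
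\[
\tbinom{m}{\lfloor m/2\rfloor}-1+2^mp
\]
bits (Theorem~\ref{thm:dexp}). The switching construction uses $2^m-1+2^mp$ bits (Theorem~\ref{thm:upper}). Hence its term $2^mp$ is optimal, and its other term is optimal up to a factor $O(\sqrt m)$. The doubly exponential cost cannot be avoided even when every derived MDP is won by a pure memoryless strategy.
\end{enumerate}

These bounds are in terms of $m$ and $a$, the parameters of the lifting theorems. Our games have $a^m\cdot\mathrm{poly}(m)$ states. They are therefore consistent with the claim that memory exponential in the size of the whole game suffices~\cite[Theorem~6]{CD}, although they invalidate the proof given for it. The coNP-completeness results of~\cite{CD} do not use the memory bound.

\smallskip\noindent{\em Key technical insights.}
In both constructions $\Max$ must repeatedly announce a memoryless strategy of $\Min$ that agrees with the action just played, and the rewards force the announcements to balance.
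\begin{itemize}
\item For mean-payoff objectives, $\Min$ gives up two actions at a time. This freezes the imbalance of every announcement that contains both actions. The possible frozen imbalances span a space of large dimension, so each recurrent set of memory states splits into many disjoint ones. The splitting factors multiply.
\item For the boundedness objective, every finite sequence of random outcomes must be tolerated. Suitable outcomes change the imbalance of one announcement while preserving one bit of the imbalance of every incomparable announcement. Thus $\Max$ stores about one bit for each element of an antichain in $\{0,1\}^m$.
\end{itemize}

\smallskip\noindent{\em Related works.}
The switching construction of Section~\ref{sec:upper} is that of~\cite{GK,CD}, and it has a non-stochastic precursor in~\cite{Kop}. We include it to obtain an exact count of its memory. Proving lower bounds through nested families of disjoint sets of memory states is an idea from Muller games~\cite{DJW,Horn}. Linear algebra, in the form of a rank bound, is used against private memory in~\cite{DM}. The potential in Lemma~\ref{lem:potential} is the classical bias of a Markov reward process~\cite{Put}.

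\section{Definitions}

\noindent{\bf Stochastic games.}
A \emph{game} $G$ has a finite set $S=S_{\Max}\uplus S_{\Min}$ of states, a set $A=\{0,\dots,a-1\}$ of $a\ge2$ actions, and a distribution $\delta(s,c)$ over $S$ for each $s\in S$ and $c\in A$. We write $S_{\Min}=\{s_1,\dots,s_m\}$. In our examples, states where all actions have the same effect are given to $\Max$. A \emph{word} $v\in A^m$ represents the strategy of $\Min$ that always plays $v_i$ in $s_i$. Fixing it gives the derived MDP $G_v$. A \emph{closed recurrent set} of a finite Markov chain is a bottom strongly connected component of its graph.

\smallskip\noindent{\bf Strategies and memory.}
A \emph{strategy} maps each history of states and actions that ends in a state of its player to a distribution over $A$. A \emph{finite-memory strategy} is given by a finite set $Q$ of memory states, an initial distribution on $Q$, and two rules:
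\begin{itemize}
\item in a state $s$ of the player, with memory $q$, the action is drawn from a distribution that depends on $(q,s)$;
\item after any transition $(s,c,s')$, the new memory is drawn from a distribution that depends on $(q,s,c,s')$.
\end{itemize}
The memory is not part of the history, so the opponent does not see it. The strategy has \emph{deterministic updates} if its initial memory and its updates involve no randomness. It is \emph{pure} if moreover its actions involve none, and \emph{memoryless} if $|Q|=1$.

\smallskip\noindent{\bf Objectives.}
An \emph{objective} is a Borel set $\Omega\subseteq S^\omega$ of plays. It is \emph{prefix-independent} if adding or deleting a finite prefix never changes membership. It is \emph{shuffle-closed} if, whenever two plays of $\Omega$ are cut into finite blocks, the play obtained by alternating the blocks is in $\Omega$. Given a reward function $\rwd:S\to\mathbb Z^k$, we use three objectives.
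\begin{enumerate}
\item $\MeanInf$: in every dimension, the $\liminf$ of the average reward is at least~$0$.
\item $\MeanSup$: the same with $\limsup$.
\item $\Bounded$: the partial sums of the rewards form a bounded sequence in $\mathbb Z^k$.
\end{enumerate}
The first two are the \emph{generalized mean-payoff objectives}. All three are prefix-independent. The objectives $\MeanInf$ and $\Bounded$ are shuffle-closed, because a partial sum of a shuffle is the sum of two partial sums of the original plays.

\smallskip\noindent{\bf Almost-sure winning.}
A strategy of $\Max$ is \emph{almost-sure winning} from a state if, against every strategy of $\Min$, the play from that state is in $\Omega$ with probability~$1$.

\begin{remark}\label{rem:model}
The finite-memory strategies of~\cite{CD} have deterministic updates and read only states. They are special cases of ours with the same memory set, so our lower bounds apply to them. In~\cite{CD} the opponent is also restricted to such strategies. This does not change almost-sure winning for generalized mean-payoff objectives. Indeed, fixing the strategy of $\Max$ leaves a finite MDP, and in a finite MDP pure memoryless strategies suffice to make one average negative with positive probability.
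\end{remark}

\section{Upper Bound for Shuffle-Closed Objectives}\label{sec:upper}

We count the memory of the switching construction for almost-sure winning, which is the case needed later.

\smallskip\noindent{\em Comment on the earlier counts.}
To handle one more state of $\Min$, the construction runs $a$ strategies in alternation. In~\cite{CD} the new memory set is taken to be the union of their memory sets, which gives the recurrence $M(m)=a\cdot M(m-1)$. However, a suspended strategy must resume with the memory it had when it was suspended. The recurrence is therefore $M(m)=a\cdot M(m-1)^a$. In particular, it is not enough to store the last action of $\Min$ in each state, since each suspended strategy needs its own record of these actions.

\begin{theorem}\label{thm:upper}
Let $\Omega$ be prefix-independent and shuffle-closed. Suppose that for every $v\in A^m$, player~$\Max$ has a strategy $\sigma_v$ with $M$ memory states that is almost-sure winning in $G_v$ from every state and with every initial memory state. Then $\Max$ has a strategy with
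\[
a^{(a^m-1)/(a-1)}\cdot M^{a^m}
\]
memory states, whose updates read the actions of $\Min$, that is almost-sure winning in $G$ from every state. It is pure if all $\sigma_v$ are pure.
\end{theorem}

\begin{proof}
\noindent{\em The strategy.}
Consider the complete $a$-ary tree of depth $m$, whose leaves are the words. The memory holds an action, called a pointer, at each inner node, and a memory state of $\sigma_v$ at each leaf $v$. This gives the stated size. Following the pointers from the root defines the active branch and the active leaf.

When $\Min$ plays $c$ in $s_i$, the pointer at depth $i-1$ on the active branch is set to $c$. Each transition of the game is then assigned to all nodes of the resulting active branch. The strategy at the active leaf chooses the actions of $\Max$, and each $\sigma_v$ updates its memory only on the transitions assigned to $v$.

\smallskip\noindent{\em Correctness.}
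We claim that the transitions assigned to any node form a path. This holds for the root. Suppose it holds for a node $u$ of depth $i-1$. The pointer of $u$ changes only on transitions that are assigned to $u$ and leave $s_i$. Hence the transitions of a child $uc$ are obtained from the path of $u$ by deleting cycles from $s_i$ to $s_i$, and possibly a prefix and a suffix. They form a path, on which $\Min$ always plays $c$ in $s_i$.

So the transitions of a leaf $v$ form a finite or infinite path of $G_v$ on which $\Max$ follows $\sigma_v$. We may generate the play by drawing in advance, for each $v$ and each starting state, an independent run of $\sigma_v$ in $G_v$, and reading these runs as needed. Almost surely all these runs are in $\Omega$. After a finite prefix, the play is a shuffle of suffixes of finitely many of them. Hence it is in $\Omega$.
\end{proof}

By~\cite[Theorem~3]{CD}, every generalized mean-payoff MDP has a randomized memoryless strategy that attains, from every state, the best winning probability of the finite-memory strategies considered there. So if such strategies win a generalized mean-payoff game almost surely from all states, Theorem~\ref{thm:upper} applies to $\MeanInf$ with $M=1$. For $m=2$ it gives $a^{a+1}$ memory states.

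\section{Lower Bounds for Generalized Mean-Payoff Objectives}\label{sec:mp}

\subsection{The coupling games}

\noindent{\em Lower bound family.}
Let $m,a\ge2$. The game $C_{m,a}$ has deterministic transitions and starts in $s_1$. In state $s_i$, player~$\Min$ chooses a letter $c\in A$. Player~$\Max$ then \emph{announces at position $i$} a word $w\in A^m$ with $w_i=c$. He does so by choosing the other $m-1$ letters one at a time, along an $a$-ary tree of his own states. The leaf he reaches is the state $\tuple{i,w}$, and its only successor is $s_{i+1}$. Positions are taken modulo $m$. The game has $O(ma^m)$ states.

There is one dimension for each pair $(i,w)$. Its reward is $+1$ in state $\tuple{i,w}$, $-1$ in state $\tuple{i+1,w}$, and $0$ elsewhere. For each $w$, the dimensions $(1,w),\dots,(m,w)$ sum to zero. So when the averages converge, $\Max$ wins if and only if they all converge to $0$. Informally, each word must be announced equally often at all positions.

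A \emph{round} is the part of a play between two consecutive visits to $s_1$. It has $m(m+1)$ steps. The word formed by the letters of $\Min$ in a round is its \emph{request}.

\smallskip\noindent{\em Illustration.}
For $m=2$, think of the words as the cells of an $a\times a$ board. Player~$\Min$ names a row, and $\Max$ adds one to a cell of that row. Then $\Min$ names a column, and $\Max$ subtracts one from a cell of that column. No cell may drift. If $\Min$ always names the same row and column, $\Max$ simply uses their common cell.

\begin{lemma}\label{lem:win}
In $C_{m,a}$, player~$\Max$ has a pure strategy with at most $a^{m^2a}$ memory states that keeps all partial sums of rewards bounded.
\end{lemma}

\begin{proof}
The strategy stores a table that holds, for each position $i$ and letter $c$, a word $T(i,c)$ whose $i$-th letter is $c$. Initially $T(i,c)$ is the constant word $c\cdots c$. When $\Min$ plays $c$ in $s_i$, the strategy announces $T(i,c)$. It also records the request $v$ of the current round, and at the end of the round it sets $T(i,v_i):=v$ for all $i$. This takes $a^{(m-1)ma}\cdot a^m\le a^{m^2a}$ memory states.

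Let $N_i(w)$ count the announcements of $w$ at position $i$, and let $R(w)$ count the rounds with request $w$. By induction, at the end of each round
\[
N_i(w)+[\,T(i,w_i)=w\,]=R(w)+[\,w\text{ is constant}\,],
\]
where $[\cdot]$ is $1$ for a true statement and $0$ otherwise. The right side does not depend on $i$. Hence $|N_i(w)-N_{i+1}(w)|\le1$ at the end of each round.
\end{proof}

\subsection{Memory bounds for almost-sure winning}

Fix a finite-memory strategy $\sigma$ that is almost-sure winning in $C_{m,a}$ from $s_1$, for $\MeanInf$ or for $\MeanSup$. Let $Q$ be the set of its memory states that have positive probability at the start of a round, after some finite sequence of requests.

\smallskip\noindent{\em Key ideas.}
We first show that the expected reward of a round is the change of a linear potential on distributions over $Q$. We work with distributions because $\Min$ cannot see the memory. We then find coordinates of the potential that no longer change once $\Min$ gives up two letters. Their values must be recoverable from the probabilities with which the memory is absorbed in the various closed recurrent sets. A dimension count shows that there are many such sets.

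\smallskip\noindent{\em Notation.}
Distributions over $Q$ are row vectors. For a request $v$, let $P_v$ be the $Q\times Q$ transition matrix of the memory over a round with request $v$. Let $g_v$ be the matrix whose row $q$ is the expected total reward vector of this round when it starts with memory $q$. Extend both to finite sequences $u$ of requests, so that
\[
P_{uv}=P_uP_v,\qquad g_{uv}=g_u+P_ug_v .
\]

A \emph{box} is a nonempty set $B=B_1\times\dots\times B_m\subseteq A^m$. In a \emph{$B$-step}, with probability $\frac12$ no round is played, and otherwise one round is played with a uniformly random request from $B$. The matrices of a $B$-step are
\[
P_B=\frac12I+\frac1{2|B|}\sum_{v\in B}P_v,\qquad g_B=\frac1{2|B|}\sum_{v\in B}g_v .
\]
Since $P_B$ has a positive diagonal, its powers converge geometrically to a matrix $P_B^\infty$. A \emph{$B$-class} is a closed recurrent set of $P_B$. Distinct $B$-classes are disjoint, and each is closed under $P_v$ for all $v\in B$.

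\begin{lemma}\label{lem:drift}
Let a round start with memory $q\in Q$. Let $\Min$ play independent blocks of requests, all drawn from one finitely supported distribution on finite sequences. Then the expected total reward of the first $n$ blocks is $o(n)$.
\end{lemma}

\begin{proof}
We may assume that a block is nonempty with positive probability. Let $\Min$ start from the beginning of the game, play a fixed sequence of requests after which the memory is $q$ with positive probability, and then play the blocks. This strategy has finite memory. Together with $\sigma$ it defines a finite Markov chain, so the averages converge almost surely. Since $\sigma$ is almost-sure winning, they converge to $0$. This remains true conditionally on the memory being $q$ after the fixed sequence. The first $n$ blocks have $O(n)$ steps, and the claim follows by bounded convergence.
\end{proof}

\begin{lemma}\label{lem:potential}
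Let $Z$ be a $B$-class. There are a nonempty closed convex set $\mathcal D$ of distributions on $Z$ and a matrix $\Phi$ such that, for all $x\in\mathcal D$ and $v\in B$,
\begin{equation}\label{eq:pot}
xP_v\in\mathcal D\qquad\text{and}\qquad xg_v=x\Phi-xP_v\Phi .
\end{equation}
\end{lemma}

\begin{proof}
Restrict all matrices to $Z$, and let $\beta$ be the stationary distribution of $P_B$ on $Z$. For some $\theta<1$, every row of $P_B^n$ is $\beta+O(\theta^n)$. Lemma~\ref{lem:drift}, applied to blocks that consist of one $B$-step, gives $\beta g_B=0$. Hence the series
\[
\Phi=\sum_{n\ge0}P_B^n\,g_B
\]
converges geometrically.

Fix a finite sequence $u$ of requests from $B$. Consider blocks that consist of $u$ followed by $T$ independent $B$-steps. The reward matrix of such a block is
\[
g_u+P_u\sum_{n<T}P_B^ng_B=g_u+P_u\Phi+O(\theta^T).
\]
If the first block starts in $Z$, every later block starts with memory distribution $\beta+O(\theta^T)$. So every later block has expected reward $\beta g_u+\beta P_u\Phi+O(\theta^T)$, with a constant that depends neither on $T$ nor on the block. Applying Lemma~\ref{lem:drift} and then letting $T\to\infty$, we obtain
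\[
\beta g_u+\beta P_u\Phi=0 .
\]
Subtracting this identity from the one for $uv$ gives the equation in~\eqref{eq:pot} for $x=\beta P_u$. Let $\mathcal D$ be the closed convex hull of all the distributions $\beta P_u$. Both parts of~\eqref{eq:pot} extend to $\mathcal D$ by linearity and continuity.
\end{proof}

\begin{lemma}\label{lem:split}
Let $B$ be a box and let $1\le i<m$, with $|B_i|\ge2$ and $|B_{i+1}|\ge2$. Let $B'$ be obtained by deleting one letter from $B_i$ and one letter from $B_{i+1}$. Then the number of $B'$-classes contained in any $B$-class is at least
\[
1+\prod_{l\ne i,\,i+1}|B_l| .
\]
\end{lemma}

\begin{proof}
Let $c\in B_i$ and $d\in B_{i+1}$ be the deleted letters, and let
\[
F=\{w\in B\mid w_i=c\text{ and }w_{i+1}=d\}.
\]
Let $Z$ be a $B$-class that contains exactly $r$ of the $B'$-classes. We must show that $r\ge|F|+1$. Take $\mathcal D$ and $\Phi$ from Lemma~\ref{lem:potential}. For a distribution $x$ on $Z$, let $\varphi(x)\in\mathbb R^F$ consist of the coordinates $(i,w)$ of $x\Phi$, for $w\in F$. We bound the affine dimension of $\varphi(\mathcal D)$ from both sides.

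\smallskip\noindent{\em The dimension is at most $r-1$.}
In a round with request $v\in B'$, no word of $F$ can be announced at position $i$ or $i+1$. The reward in the dimensions $(i,w)$ with $w\in F$ is then zero. By~\eqref{eq:pot}, $\varphi(xP_v)=\varphi(x)$ for all $x\in\mathcal D$. Averaging over $v$, iterating and passing to the limit gives
\[
\varphi(x)=\varphi(xP_{B'}^\infty)\qquad\text{for all }x\in\mathcal D .
\]
The distribution $xP_{B'}^\infty$ is a convex combination of the stationary distributions of the $r$ classes. Since $\varphi$ is linear, $\varphi(\mathcal D)$ lies in the convex hull of $r$ points.

\smallskip\noindent{\em The dimension is at least $|F|$.}
Fix $w\in F$. Take any $y\in\mathcal D$ and put $x=yP_{\{w\}}^\infty$. Then $x\in\mathcal D$ and $xP_w=x$, so~\eqref{eq:pot} gives $xg_w=0$. This says that, in a round with request $w$ started from $x$, the announced word has the same distribution at all $m$ positions. The word announced at position $l$ has $l$-th letter $w_l$. Therefore the common distribution is concentrated on $w$.

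Let $v\in B$ be obtained from $w$ by replacing the letter $d$ at position $i+1$ with another letter of $B_{i+1}$. The rounds with requests $v$ and $w$ proceed identically until $s_{i+1}$ is reached. So in a round with request $v$ started from $x$, player~$\Max$ announces $w$ at position $i$ with probability~$1$. At position $i+1$ he announces a word outside $F$. By~\eqref{eq:pot}, the difference $\varphi(x)-\varphi(xP_v)$ is the unit vector of $w$.

Thus the differences of points of $\varphi(\mathcal D)$ span $\mathbb R^F$, and $r-1\ge|F|$.
\end{proof}

\begin{theorem}\label{thm:mp}
Let $m,a\ge2$ and $\Omega\in\{\MeanInf,\MeanSup\}$. The least number $\mu$ of memory states of an almost-sure winning strategy from $s_1$ in $C_{m,a}$ satisfies
\[
a^{(a-1)\lfloor(m-1)^2/4\rfloor}\;<\;\prod_{l=1}^{\lfloor m/2\rfloor}\bigl(1+a^{m-2l}\bigr)^{a-1}\;\le\;\mu\;\le\;a^{m^2a}.
\]
In particular, $\mu\ge2^{a-1}$ for $m=2$, and $\mu=a^{\Theta(m^2a)}$ for $m\ge3$.
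\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:win}. For the lower bound, start with the box $A^m$, which has at least one class. For $l=1,\dots,\lfloor m/2\rfloor$ in turn, apply Lemma~\ref{lem:split} with $i=2l-1$ exactly $a-1$ times. During these applications the positions before $2l-1$ have one letter left, and the $m-2l$ positions after $2l$ still have all $a$ letters. Classes of the same box are disjoint, so each application multiplies the number of classes by at least $1+a^{m-2l}$. The last box has at most $|Q|$ classes, which gives the product bound. The first inequality follows from $\sum_{l=1}^{\lfloor m/2\rfloor}(m-2l)=\lfloor(m-1)^2/4\rfloor$.
\end{proof}

\noindent{\em Significance of Theorem~\ref{thm:mp}.}
In $C_{m,a}$ a strategy that is optimal among finite-memory strategies is almost-sure winning, by Lemma~\ref{lem:win} and Remark~\ref{rem:model}. So~\cite[Theorems~2 and~3]{CD} would give $\mu\le a^m$. This fails for $m=2$ and $a=7$, where $\mu\ge64>49$, and for $m=6$ and $a=2$, where $\mu\ge170>64$. Conventions for counting memory can differ by a factor of $|S|$, but the lower bound also outgrows $a^m$ times any fixed polynomial in $|S|$.

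\subsection{Memory bounds under relaxed thresholds}

The proof above uses that the averages are exactly zero. The following argument shows that the bound $a^m$ also fails when they need only be close to zero.

\begin{theorem}\label{thm:slack}
Let $0\le\varepsilon<a^{-5/2}/6$. Suppose that a strategy with deterministic updates in $C_{2,a}$ ensures, almost surely against every opponent, that the $\liminf$ of every average is at least $-\varepsilon$. Then it has at least $\frac12(32/29)^a$ memory states.
\end{theorem}

\begin{proof}
Let $Q$ be the memory set. Let $p_{i,q,c}$ be the distribution of the announced word when the memory in $s_i$ is $q$ and $\Min$ plays $c$. Draw independent uniform signs $\lambda_w\in\{-1,1\}$ for $w\in A^2$, and put
\[
Y_{i,q,c}=(-1)^{i+1}\sum_w\lambda_w\,p_{i,q,c}(w).
\]
Each such variable $Y$ is symmetric, with $\mathbb E[Y^2]\ge1/a$ and $\mathbb E[Y^4]\le3\,\mathbb E[Y^2]^2$. By the Paley--Zygmund inequality, $Y^2\ge\mathbb E[Y^2]/4$ with probability at least $3/16$. Hence $Y\ge1/(2\sqrt a)$ with probability at least $3/32$.

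For fixed $i$ and $q$, the $a$ variables $Y_{i,q,c}$ depend on disjoint sets of signs. Suppose that $2|Q|(29/32)^a<1$. By the union bound we can fix the signs so that, for all $i$ and $q$, some letter $c$ has $Y_{i,q,c}\ge1/(2\sqrt a)$.

Since the updates are deterministic, $\Min$ can compute the memory and always play such a letter. A round has six steps. By the strong law for bounded martingale differences, the average of $\sum_w\lambda_w\rwd_{(1,w)}$ then has $\liminf$ at least $a^{-1/2}/6$ almost surely. On the other hand, the dimensions $(1,w)$ and $(2,w)$ are opposite, so the hypothesis bounds this $\liminf$ by $a^2\varepsilon<a^{-1/2}/6$. This is a contradiction.
\end{proof}

For example, add $1/(7a^3)$ to every reward of $C_{2,a}$. By Lemma~\ref{lem:win}, player~$\Max$ can then make all mean payoffs strictly positive, which is the objective used in~\cite[Theorem~2]{DM}. With deterministic updates he needs $2^{\Omega(a)}$ memory states to do so.

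\section{A Doubly Exponential Lower Bound for Shuffle-Closed Objectives}\label{sec:dexp}

We show that Theorem~\ref{thm:upper} is close to optimal for $a=2$, using the objective $\Bounded$.

\begin{remark}
For $\Bounded$, every finite MDP has a finite-memory strategy that is optimal among all strategies. So this objective meets the hypothesis of the lifting theorem of~\cite{GK}. To see this, let $U$ be the set of states from which some finite-memory strategy wins almost surely. For $K\in\mathbb N$, consider the finite MDP that tracks the total reward while it stays in $[-K,K]^k$, and moves to a sink otherwise. Under any strategy in a finite MDP, the states visited infinitely often almost surely form a set in which the player can stay forever~\cite{dA}. Hence almost every play whose total reward stays in $[-K,K]^k$ visits $U$. It is therefore optimal to maximize the probability of reaching $U$ and to win from there.
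\end{remark}

\noindent{\em Lower bound family.}
Let $m\ge2$, $M\ge1$ and $A=\{0,1\}$. The game $D_{m,M}$ starts in $s_1$. A \emph{move} from $s_i$ has four stages.
\begin{enumerate}
\item Player~$\Min$ chooses a bit $c$.
\item Player~$\Max$ announces a word $w\in\{0,1\}^m$ with $w_i=c$, along a binary tree as in Section~\ref{sec:mp}, and reaches the state $\tuple{i,w}$.
\item A pair $(j,t)\in\{1,\dots,m\}\times\{0,1\}$ is drawn uniformly, and the game goes to the state $\tuple{i,w,j,t}$.
\item Player~$\Max$ chooses a bit $e$. The game goes to the state $\tuple{i,w,j,t,e}$ and then to $s_j$.
\end{enumerate}
The game has $\Theta(m^22^m)$ states. There is one dimension $(w,l)$ for each word $w$ and each $l\in\{0,\dots,m\}$. The state $\tuple{i,w,j,t,e}$ has reward
\[
t-Me\ \text{ in dimension }(w,0),\qquad [\,l=j\,]-[\,l=i\,]\ \text{ in dimension }(w,l)\text{ for }l\ge1 .
\]
All other rewards are zero. Informally, the move carries a token of type $w$ from $s_i$ to $s_j$ and adds $t$ to a counter for $w$, from which $\Max$ may subtract $M$.

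\begin{lemma}\label{lem:derived}
In every derived MDP of $D_{m,M}$, player~$\Max$ has a pure strategy with $M$ memory states that ensures $\Bounded$ from every state and with every initial memory state.
\end{lemma}

\begin{proof}
Against the word $v$, player~$\Max$ announces $v$ whenever he can. He keeps a number $q\in\{0,\dots,M-1\}$, chooses $e=1$ exactly when $q+t=M$, and replaces $q$ with $q+t-Me$. After the first visit to a state of $\Min$, only $v$ is announced. From then on, the rewards in each dimension $(v,l)$ with $l\ge1$ telescope, and the total reward in dimension $(v,0)$ is the change of $q$.
\end{proof}

Now fix a strategy of $\Max$ with a finite memory set $Q$. Suppose that it satisfies $\Bounded$ with positive probability when $\Min$ plays independent uniform bits. These two strategies define a finite Markov chain on $S\times Q$.

\begin{lemma}\label{lem:exact}
There are a closed recurrent set $R$ of this chain and a map $\Phi:R\to\mathbb Z^k$ such that, along every path in $R$ from $y$ to $y'$, the total reward of the states entered is $\Phi(y')-\Phi(y)$.
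\end{lemma}

\begin{proof}
Choose $R$ so that, with positive probability, the chain enters $R$ and satisfies $\Bounded$. Once in $R$, the chain almost surely traverses each closed walk of $R$ arbitrarily many times in a row. So every closed walk of $R$ has total reward zero. Fix $y_0\in R$ and let $\Phi(y)$ be the total reward of a path from $y_0$ to $y$. This does not depend on the path, because all such paths can be closed by the same path from $y$ to $y_0$.
\end{proof}

\noindent{\em Signatures.}
Let $R_{\Min}$ be the set of pairs in $R$ whose state belongs to $\Min$. It is nonempty, since every cycle of the game visits such a state. For $y\in R_{\Min}$ and a word $w$, define
\[
\cnt_w(y)=\Phi_{(w,0)}(y)\bmod M,\qquad \side_w(y)=\sum_{l\ge1\,:\,w_l=1}\Phi_{(w,l)}(y).
\]
A move through $\tuple{i,w,j,t}$ adds $t$ to $\cnt_w$ modulo $M$, and adds $w_j-w_i$ to $\side_w$. It does not change these quantities for any other word.

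Two words $v$ and $w$ are \emph{incomparable} if there is a position where $w$ has $1$ and $v$ has $0$, and a position where $w$ has $0$ and $v$ has $1$.

\begin{lemma}\label{lem:write}
For every $y\in R_{\Min}$ and every word $v$ there is an integer $\gamma$ with the following property. For all $j\in\{1,\dots,m\}$ and $t\in\{0,1\}$, some pair $y'\in R_{\Min}$ with state $s_j$ satisfies:
\begin{enumerate}
\item $\cnt_v(y')=(\cnt_v(y)+t)\bmod M$, and $\cnt_w(y')=\cnt_w(y)$ for all $w\ne v$;
\item $\side_v(y')=\gamma+v_j$, and $\side_w(y')=\side_w(y)$ for all $w$ incomparable with $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
We build a path in $R$ from $y$. The set $R$ is closed, and every bit of $\Min$ and every random outcome has positive probability. So we may select these freely. The actions and memory updates of $\Max$ are resolved in any way that has positive probability.

\smallskip\noindent{\em Forcing the announcement of $v$.}
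In each state $s_i$ we let $\Min$ play $v_i$. If $\Max$ announces a word $w\ne v$, we select an outcome $(l,0)$ with $w_l\ne v_l$. If $w$ is incomparable with $v$, we choose $l$ so that moreover $w_l=w_i$. This is possible because $w$ disagrees with $v$ both at one of its zeros and at one of its ones. Such a move changes no value $\cnt_u$, and it changes no value $\side_u$ with $u$ incomparable with $v$.

Consider the quantity
\[
\Psi=\sum_{w}\ \sum_{l\ge1\,:\,w_l\ne v_l}\Phi_{(w,l)} .
\]
Each of these moves takes a token $w$ from a position where $w$ agrees with $v$ to a position where it disagrees. It therefore increases $\Psi$ by $1$. Since $R$ is finite, $\Psi$ is bounded on $R$. So after finitely many moves $\Max$ announces $v$, say at position $i$.

\smallskip\noindent{\em The last move.}
The path built so far does not depend on $j$ and $t$. We complete it with the outcome $(j,t)$, and let $y'$ be the pair reached at $s_j$. Both properties hold with $\gamma=\side_v(y)-v_i$.
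\end{proof}

\begin{theorem}\label{thm:dexp}
Let $m\ge2$ and $M\ge1$. In the game $D_{m,M}$ with objective $\Bounded$, every derived MDP is won by a pure strategy with $M$ memory states. The least number $\mu$ of memory states of an almost-sure winning strategy from $s_1$ in the game satisfies
\[
2^{\binom{m}{\lfloor m/2\rfloor}-1}\cdot M^{2^m}\;\le\;\mu\;\le\;2^{2^m-1}\cdot M^{2^m}.
\]
A strategy with fewer memory states than the lower bound wins with probability~$0$ against the uniformly random opponent.
\end{theorem}

\begin{proof}
The first claim is Lemma~\ref{lem:derived}, and the upper bound then follows from Theorem~\ref{thm:upper}. For the remaining claims we bound the size of the memory set $Q$ fixed above. Let $v^1,\dots,v^N$ be the words with exactly $\lfloor m/2\rfloor$ ones, so that $N=\binom{m}{\lfloor m/2\rfloor}$. They are pairwise incomparable, and each contains both a $0$ and a $1$.

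Define the \emph{$n$-signature} of a pair in $R_{\Min}$ as the list of all its values $\cnt_w$, followed by its values $\side_{v^1},\dots,\side_{v^n}$. We show by induction on $n\le N-1$ that at least $2^nM^{2^m}$ different $n$-signatures occur in $R_{\Min}$.

For $n=0$, Lemma~\ref{lem:write} with $t=1$ increments any one value $\cnt_v$ and preserves the others. So all $M^{2^m}$ lists occur. For the step from $n-1$ to $n$, take any $y\in R_{\Min}$. Apply Lemma~\ref{lem:write} with $v=v^n$ and $t=0$, once with a position $j$ where $v^n$ has a $0$ and once with a position where it has a $1$. Both resulting pairs have the same $(n-1)$-signature as $y$, and they differ in $\side_{v^n}$. So the number of signatures at least doubles.

Finally, Lemma~\ref{lem:write} with $v=v^N$, $j=1$ and $t=0$ preserves the $(N-1)$-signature. Hence every such signature occurs at a pair of the form $(s_1,q)$. Different signatures require different $q$, and so $|Q|\ge2^{N-1}M^{2^m}$.
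\end{proof}

\noindent{\em Significance of Theorem~\ref{thm:dexp}.}
For $M=1$, player~$\Max$ needs neither memory nor randomization against any pure memoryless strategy of $\Min$. Yet in the game he needs $\Omega(2^m/\sqrt m)$ bits, where the count in~\cite{DM} gives the order of $m$ bits. In terms of the number $n$ of states of $D_{m,1}$, the bound $2^m$ is less than $n$, while the required memory is $2^{\Omega(n/\log^{5/2}n)}$.

Here $M$ bounds the memory in the derived MDPs, which is the quantity that the lifting construction uses. It does not bound the memory in all MDPs with objective $\Bounded$. In Theorem~\ref{thm:mp}, by contrast, one memory state suffices in all MDPs for play that is optimal among the finite-memory strategies of~\cite{CD}.

\section{Conclusion}

The number of memoryless strategies of the adversary does not bound the memory that lifting adds. For generalized mean-payoff objectives, two adversary states can force memory exponential in the number of actions, and $m\ge3$ states with $a$ actions can force $\Omega(m^2a\log a)$ bits. For almost-sure winning with prefix-independent shuffle-closed objectives and two actions, measured against the derived MDPs, the switching construction is optimal up to a factor $O(\sqrt m)$ in the number of bits.

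For generalized mean-payoff objectives with two actions, a gap remains between the $\Omega(m^2)$ bits of Theorem~\ref{thm:mp} and the $2^m-1$ bits of Theorem~\ref{thm:upper}. The proof of Theorem~\ref{thm:dexp} does not close it, because a mean-payoff objective does not force every cycle through a random transition to have reward zero.

\end{document}
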